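\documentclass[journal,onecolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\DPP}{\mathrm{DPP}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\vol}{\mathrm{vol}}

\begin{document}

\title{Beating the $1/\epsilon^2$ Convergence Time of Drift-Plus-Penalty on Every Problem with a Lagrange Multiplier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper treats stochastic optimization with time average constraints and unknown probabilities. When a Lagrange multiplier exists, the drift-plus-penalty algorithm reaches an $O(\epsilon)$ approximation within $1/\epsilon^2$ slots. Known improvements require additional structure. This paper shows that, with no additional assumption, a restarted version of the algorithm has convergence time $o(1/\epsilon^2)$ on every problem. The gain is quantified uniformly over problems with $K$ constraints: among all accuracies $\epsilon=1/2,1/4,1/8,\ldots$, at most $O(K^3\log^2(1/\eta))$ have convergence time above $\eta/\epsilon^2$. Hence the convergence time is at most $\epsilon^{-2}\exp(-\Omega(\sqrt{\log(1/\epsilon)}))$ for all but an arbitrarily small fraction of accuracies. A converse shows that the order $\log^2(1/\eta)$ is optimal over all algorithms. It is also shown that convergence time $o(1/\epsilon^2)$ on every problem is impossible for an algorithm that is not told $\epsilon$.
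\end{abstract}

\section{Introduction}

A controller operates over slots $t\in\{0,1,2,\ldots\}$. At the start of slot $t$ it sees a random event $\omega(t)$, and it responds with a vector $y(t)=(y_0(t),\ldots,y_K(t))$ from a set $\mathcal Y(\omega(t))\subseteq\mathbb R^{K+1}$, where $K\geq1$. The events are independent and identically distributed (i.i.d.) on an arbitrary measurable space, and their distribution is unknown. The option sets need not be convex. Write $\overline y_k(t)=\frac1t\sum_{\tau=0}^{t-1}\E[y_k(\tau)]$. For given constants $c_1,\ldots,c_K$, the problem is:
\begin{align}
\mbox{Minimize:}\quad & \limsup_{t\to\infty}\overline y_0(t) \label{p1}\\
\mbox{Subject to:}\quad & \limsup_{t\to\infty}\overline y_k(t)\leq c_k\quad\forall k\in\{1,\ldots,K\} \label{p2}\\
& y(t)\in\mathcal Y(\omega(t))\quad\forall t \label{p3}
\end{align}
The problem is assumed feasible, with optimal value $y_0^{opt}$. Define the \emph{error} at time $t\geq1$ by:
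\[ e(t)=\max\left[0,\ \overline y_0(t)-y_0^{opt},\ \overline y_1(t)-c_1,\ \ldots,\ \overline y_K(t)-c_K\right] \]
Consider an algorithm that takes an accuracy $\epsilon\in(0,1]$ as input. For a constant $C$ that does not depend on $\epsilon$, its \emph{convergence time} is:
\[ T_C(\epsilon)=\sup\{t\geq1: e(t)>C\epsilon\} \]
with $\sup\emptyset=0$. After this time the averages remain an $O(\epsilon)$ approximation forever.

Neely \cite[Theorem 1]{neely-simple} proves that if a Lagrange multiplier exists, then the drift-plus-penalty algorithm with parameter $V=1/\epsilon$ has $T_C(\epsilon)\leq1/\epsilon^2$. There, $C$ depends on a second moment bound and on the norm of the multiplier. That algorithm can be this slow on very simple problems. For example, let $K=1$, $c_1=1/2$, and $\mathcal Y(\omega)=\{(0,1),(1,0)\}$. Its virtual queue climbs to $V$ in steps of $1/2$ and then stays within $1/2$ of $V$. This gives $\overline y_1(t)-c_1\geq\min[1/2,1/(2\epsilon t)]$, so $T_C(\epsilon)=\Omega(1/\epsilon^2)$ for every $C$.

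\subsection{Contributions of the current paper}

For $\eta\in(0,1/2]$, count the accuracies at which an algorithm fails to beat $1/\epsilon^2$ by the factor $\eta$:
\[ N_C(\eta)=\#\left\{\epsilon\in\{1/2,1/4,1/8,\ldots\}: T_C(\epsilon)>\eta/\epsilon^2\right\} \]
In the example above, this count is infinite for all small $\eta$. The main result (Theorem \ref{thm:main}) is an algorithm that keeps the guarantee $T_C(\epsilon)\leq1/\epsilon^2$ and also satisfies:
\begin{equation}\label{headline}
T_C(\epsilon)=o(1/\epsilon^2),\qquad N_C(\eta)=O\left(K^3\log^2(1/\eta)\right)
\end{equation}
The assumptions are those of \cite{neely-simple}. The algorithm knows neither the moments nor the multiplier. The constant $C$ is polynomial in these quantities and $K$, and the constant hidden in the bound on $N_C(\eta)$ is absolute. It follows that the speedup is $\exp(\Omega(\sqrt{\log(1/\epsilon)}))$ at most accuracies (Corollary \ref{cor:most}), which exceeds every power of $\log(1/\epsilon)$.

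The speedup is smaller than any power of $1/\epsilon$, and this is unavoidable. Theorem \ref{thm:converse} shows that every algorithm has $N_C(\eta)=\Omega(K\log^2(1/\eta))$ on some fixed problem, and that no explicit rate can replace the $o(\cdot)$ in \eqref{headline}. Thus both parts of \eqref{headline} are optimal for each fixed $K$. Theorem \ref{thm:blind} shows that the input $\epsilon$ is necessary.

The method uses the fact that $e(t)$ is defined through expectations. Queue fluctuations of size $\sqrt t$ are then harmless, and only the displacement of the \emph{mean} queue matters. The algorithm restarts the queues at the centroid of an estimated set of nearly optimal multipliers. It chooses $V$ so that every axis of this set is either much longer or much shorter than the scaled fluctuations. In both cases the mean barely moves. This can fail at a scale where the set of nearly optimal multipliers loses a constant fraction of its volume, but there are few such scales.

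\subsection{Applications}\label{sec:app}

Consider $K$ wireless links. On slot $t$, link $k$ receives $\omega_k(t)\in\{0,1\}$ packets. The arrivals are independent Bernoulli variables with unknown means $\theta_k\in[1/4,3/4]$. The controller selects rates $x_k(t)\in[0,1]$ and spends power $f_k(x_k(t))$ on link $k$, where $f_k$ is convex and increasing. Minimizing average power while supporting the traffic is the case:
\begin{equation}\label{links}
y_0(t)=\sum_{k=1}^Kf_k(x_k(t)),\qquad y_k(t)=\omega_k(t)-x_k(t),\qquad c_k=0
\end{equation}
The result \eqref{headline} applies to all Lipschitz power curves of this type. They can have infinitely many corners, and $\theta_k$ can lie at a corner, where the multiplier is not unique. The converse results use this same system. Problems with equality constraints, written as pairs of inequalities, are also covered whenever they have a multiplier.

\subsection{Prior work}

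The drift-plus-penalty method is developed in \cite{sno-text}. Convergence time $O(1/\epsilon^2)$ is proven under a Slater condition in \cite{neely-correlated}, and under the weaker multiplier assumption in \cite{neely-simple}. Recent work on the related model of online convex optimization removes the multiplier assumption at the cost of a logarithmic factor \cite{yu-lee-lee}. For renewal systems, a worst case $\Omega(1/\epsilon^2)$ converse appears in \cite{neely-renewal}, and an algorithm that matches it appears in \cite{neely-adaptive}. A worst case converse lets the hard distribution depend on $\epsilon$, so it does not rule out \eqref{headline}.

Faster convergence is known under extra structure. Time $O(\log(1/\epsilon)/\epsilon)$ is achieved for one link with finitely many channel states \cite{neely-energy} and for smooth utility maximization \cite{neely-utility}. Times $O(1/\epsilon)$ and $O(1/\epsilon^{1.5})$ are achieved after a transient when the multiplier is unique and the dual function has linear or quadratic growth \cite{sucha}. A dual error bound gives improved regret in online linear programming \cite{gao}. Deterministic convex programs admit time $O(1/\epsilon)$ \cite{yu-neely}. These rates are better than \eqref{headline} where they apply. For the general problem \eqref{p1}-\eqref{p3}, no bound below order $1/\epsilon^2$ appears to have been published, even under a Slater condition.

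Several ideas used here come from earlier work. Starting queues near a scaled multiplier is due to \cite{huang-neely}, and learning that multiplier from an empirical dual function is due to \cite{huang-liu-hao}. The latter is the closest earlier algorithm. The use of centroids, with volume as a measure of progress, is borrowed from center-of-gravity methods \cite{grunbaum}\cite{bertsimas-vempala}. Beating a worst case rate at fixed distributions is related to the superefficiency phenomenon of Hodges and Le Cam (see \cite{zhu} for a version in optimization). Distribution-dependent rates of $o(n^{-1/2})$ are obtained for classification in \cite{hanneke-moran} and for stochastic minimization in \cite{hinder-jiang}. Theorem \ref{thm:blind} shows that the direct analogue of those rates, namely $e(t)=o(t^{-1/2})$ for a single algorithm, is false in the present setting.

\section{Algorithm and basic analysis}

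\subsection{Assumptions}

Write $g(y)=(y_1-c_1,\ldots,y_K-c_K)$. Norms are Euclidean, $\mathcal B$ is the closed unit ball of $\mathbb R^K$, and $[\cdot]^+$ is the componentwise positive part. Each $\mathcal Y(\omega)$ is nonempty and compact, and depends measurably on $\omega$. Define $\Gamma(\omega)=\max_{y\in\mathcal Y(\omega)}\norm{g(y)}$. Assume $\E[\max_{y\in\mathcal Y(\omega)}|y_0|]$ and $\E[\Gamma(\omega)^2]$ are finite. These are the moment assumptions of \cite{neely-simple}, applied to the policies that select the two maximizers.

For $u\in\mathbb R_+^K$ define:
\[ \phi(u,\omega)=\min_{y\in\mathcal Y(\omega)}[y_0+u\cdot g(y)],\qquad d(u)=\E[\phi(u,\omega)],\qquad F(u)=y_0^{opt}-d(u) \]
Let $y(u,\omega)$ be a fixed measurable minimizer. The function $\phi(\cdot,\omega)$ is concave and $\Gamma(\omega)$-Lipschitz, so $F$ is convex and continuous. Every policy has $\overline y_0(t)+u\cdot g(\overline y(t))\geq d(u)$. Applying this to feasible policies shows $F\geq0$.

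The \emph{Lagrange multiplier assumption} of \cite{neely-simple} states that some $\mu\in\mathbb R_+^K$ satisfies $y_0+\mu\cdot g(y)\geq y_0^{opt}$ for all achievable expectation vectors $y$. Equivalently:
\[ F(\mu)=0 \]
This is assumed throughout. The analysis, but not the algorithm, uses the constants:
\[ H=\max\left[1,\ \norm{\mu},\ \sqrt{\E[\Gamma(\omega)^2]}\right],\qquad W=H^2+K \]

\subsection{Drift-plus-penalty from a given backlog}

For $z\in\mathbb R_+^K$ and $V>0$, let $\DPP(z,V)$ denote the usual algorithm with a nonzero initial backlog:
\[ Q(0)=Vz,\qquad \lambda(t)=Q(t)/V,\qquad y(t)=y(\lambda(t),\omega(t)),\qquad Q(t+1)=[Q(t)+g(y(t))]^+ \]
In this subsection $z$ and $V$ are deterministic, and $\mathcal H(t)$ is the history before slot $t$.

Define $G(u)=\E[g(y(u,\omega))]$. Taking expectations in $\phi(v,\omega)\leq\phi(u,\omega)+(v-u)\cdot g(y(u,\omega))$ gives:
\begin{equation}\label{subgrad}
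(u-v)\cdot G(u)\leq F(v)-F(u)\quad\forall u,v\in\mathbb R_+^K
\end{equation}
The map $[\cdot]^+$ is nonexpansive. Expanding a square and using \eqref{subgrad} gives the following standard drift inequality \cite{huang-neely}\cite{sucha}, for any $v\in\mathbb R_+^K$ that is determined by $\mathcal H(t)$:
\begin{equation}\label{drift}
\E\left[\norm{Q(t+1)-Vv}^2\mid\mathcal H(t)\right]\leq\norm{Q(t)-Vv}^2+H^2+2V\left(F(v)-F(\lambda(t))\right)
\end{equation}

For a finite set of slots $I$, define its \emph{total error}:
\[ \Err(I)=\max\left[0,\ \sum_{\tau\in I}\E[y_0(\tau)-y_0^{opt}],\ \max_{1\leq k\leq K}\sum_{\tau\in I}\E[y_k(\tau)-c_k]\right] \]
Total error is subadditive over disjoint sets, and $\Err(\{0,\ldots,t-1\})=te(t)$. By convexity of the maximum, it is at most the average of the total errors computed under any conditioning. Define the \emph{mean displacement} $D(m)=\E[Q(m)]-Q(0)$.

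\begin{lem}\label{lem:basic}
Under $\DPP(z,V)$, for all $m\geq0$ and $v\in\mathbb R_+^K$:
\begin{align}
\Err(\{0,\ldots,m-1\})&\leq\max\left[\norm{D(m)},\ \norm z\,\norm{D(m)}+\frac{mH^2}{2V}\right] \label{errD}\\
\norm{D(m)}^2+2V(z-v)\cdot D(m)&\leq m\left(H^2+2VF(v)\right) \label{fejer}\\
\E\left[\norm{\lambda(m)-\mu}^2\right]&\leq\norm{z-\mu}^2+mH^2/V^2 \label{near}
\end{align}
\end{lem}

\begin{proof}
Summing \eqref{drift} and using $F\geq0$ gives:
\[ \E\left[\norm{Q(m)-Vv}^2\right]\leq V^2\norm{z-v}^2+m(H^2+2VF(v)) \]
Setting $v=\mu$ proves \eqref{near}. By Jensen's inequality the left side is at least $\norm{D(m)+V(z-v)}^2$, which proves \eqref{fejer}.

The queue update gives $\sum_{\tau<m}\E[g(y(\tau))]\leq D(m)$ componentwise. For the objective, $d\leq y_0^{opt}$ implies:
\[ \E[y_0(\tau)]-y_0^{opt}\leq-\E[\lambda(\tau)\cdot g(y(\tau))]\leq\frac{\E[\norm{Q(\tau)}^2]-\E[\norm{Q(\tau+1)}^2]+H^2}{2V} \]
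Sum over $\tau<m$ and use $\E[\norm{Q(m)}^2]\geq\norm{Q(0)}^2+2Vz\cdot D(m)$. The sum is at most $-z\cdot D(m)+mH^2/(2V)$, which proves \eqref{errD}.
\end{proof}

Call $\DPP(0,\sqrt n)$ the \emph{default run} of length $n$. As in \cite{neely-simple}, solving the quadratic inequality \eqref{fejer} with $v=\mu$ gives $\norm{D(m)}\leq3H\sqrt n$ for $m\leq n$. Hence the default run satisfies:
\begin{equation}\label{default}
\Err(\{0,\ldots,m-1\})\leq3H^2\sqrt n\quad\forall m\leq n
\end{equation}

The next lemma shows that a single sample path reveals $D(m)$ to within $O(\sqrt n)$, regardless of $z$ and $V$.

\begin{lem}\label{lem:conc}
Under $\DPP(z,V)$, for all $n\geq1$ and $x>0$:
\[ \Pr\left[\max_{m\leq n}\norm{Q(m)-\E[Q(m)]}\geq x\sqrt n\right]\leq4H^2/x^2 \]
\end{lem}

\begin{proof}
Adding \eqref{subgrad} to the same inequality with $u,v$ exchanged gives $(u-v)\cdot(G(u)-G(v))\leq0$. Let $Q'$ be an independent copy of the process $Q$. By nonexpansiveness of $[\cdot]^+$, the conditional expected increase of $\norm{Q(m)-Q'(m)}^2$ in one slot is then at most $4H^2$. So:
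\[ Z(m)=\norm{Q(m)-Q'(m)}^2+4H^2(n-m),\qquad m\leq n \]
is a nonnegative supermartingale for the joint history. By iterated expectations, $\E[Z(m)\mid\mathcal H(m)]$ is a nonnegative supermartingale for the history of $Q$ alone. It starts at $4H^2n$, and by Jensen's inequality it dominates $\norm{Q(m)-\E[Q(m)]}^2$. The maximal inequality for nonnegative supermartingales completes the proof.
\end{proof}

\begin{lem}\label{lem:confine}
Fix $b>0$ and define $\mathcal S=\{u\in\mathbb R_+^K:F(u)\leq b\}$. Suppose $z\in\mathcal S$, $n\geq1$, $V\geq\sqrt n$, and $\rho\geq\norm{z-\mu}+H$. Under $\DPP(z,V)$, for all $m\leq n$ and all real $\ell>0$:
\[ \dist\left(\E[Q(m)],V\mathcal S\right)\leq H\sqrt\ell+\rho H\sqrt{\frac{nV}{\ell b}} \]
\end{lem}

\begin{proof}
Let $X(t)=\dist(Q(t),V\mathcal S)$ and $U(t)=[F(\lambda(t))-b]^+$. Apply \eqref{drift} with $v$ equal to the projection of $\lambda(t)$ onto the closed convex set $\mathcal S$:
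\begin{equation}\label{Xdrift}
\E[X(t+1)^2\mid\mathcal H(t)]\leq X(t)^2+H^2-2VU(t)
\end{equation}
Since $X(0)=0$, this gives $\sum_{t=0}^m\E[U(t)]\leq(m+1)H^2/(2V)\leq nH^2/V$. Hence there is an integer $\tau\in[0,m]$ with $m-\tau\leq\ell$ and $\E[U(\tau)]\leq nH^2/(V\ell)$. Indeed, $\tau=0$ works if $m\leq\ell$, and otherwise $[m-\ell,m]$ contains more than $\ell$ integers.

Let $s=U(\tau)/(b+U(\tau))$. By convexity and $F(\mu)=0$, the point $\lambda(\tau)+s(\mu-\lambda(\tau))$ is in $\mathcal S$. Thus $X(\tau)\leq Vs\norm{\lambda(\tau)-\mu}$. Since $s^2\leq s\leq U(\tau)/b$, the Cauchy-Schwarz inequality and \eqref{near} give:
\[ \E[X(\tau)]\leq V\rho\sqrt{\E[U(\tau)]/b}\leq\rho H\sqrt{nV/(\ell b)} \]
Also, \eqref{Xdrift} gives $\E[X(m)^2\mid\mathcal H(\tau)]\leq X(\tau)^2+\ell H^2$, so $\E[X(m)]\leq\E[X(\tau)]+H\sqrt\ell$. Distance to a convex set is a convex function, and the result follows from Jensen's inequality.
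\end{proof}

\subsection{The restarted algorithm}\label{sec:alg}

The input is $\epsilon\in(0,1]$. On slots $0$ and $1$ choose $y(t)=y(0,\omega(t))$. For each $n\in\{1,2,4,\ldots\}$, \emph{epoch $n$} consists of two \emph{frames} of length $n$, namely $\{2n,\ldots,3n-1\}$ and $\{3n,\ldots,4n-1\}$. Its \emph{training block} is $\omega(0),\ldots,\omega(n-1)$ and its \emph{test block} is $\omega(n),\ldots,\omega(2n-1)$. Define $\alpha=(\epsilon\sqrt n)^{-1/4}$, so that:
\begin{equation}\label{alpha}
\epsilon n=\sqrt n/\alpha^4,\qquad\alpha^3\sqrt n=1/(\alpha\epsilon)
\end{equation}
If $\alpha<2$, use a default run in each frame of the epoch. Otherwise let the \emph{radius} $R$ be the largest number of the form $2^{2^j}$, $j\in\{0,1,2,\ldots\}$, that does not exceed $\alpha$. Then $R\leq\alpha<R^2$. Define:
\[ \Lambda=\mathbb R_+^K\cap R\mathcal B,\qquad\gamma=R^9,\qquad r=\gamma^{-2K}/24,\qquad\delta=\gamma^{2K+6}/\sqrt n \]
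At the start of the epoch do the following:

\begin{itemize}
\item (Learn) Form $\hat d(u)=\frac1n\sum_{\tau=0}^{n-1}\phi(u,\omega(\tau))$ and the compact convex sets:
\[ \hat{\mathcal C}=\left\{u\in\Lambda:\hat d(u)\geq\max_{v\in\Lambda}\hat d(v)-2\delta\right\},\qquad\mathcal P=\hat{\mathcal C}+r\mathcal B \]

\item (Choose $z$) Let $\hat z$ and $A^2$ be the mean and covariance of the uniform distribution on $\mathcal P$, with $A$ symmetric and positive definite. Let $z$ be the projection of $\hat z$ onto $\hat{\mathcal C}$. Then $\norm{z-\hat z}\leq r$, since $\hat z\in\mathcal P$.

\item (Choose $V$) Let $i$ be the smallest index in $\{0,\ldots,K\}$ for which the open interval $(\gamma^{-2i-2},\gamma^{-2i})$ contains no eigenvalue of $A$. It exists because the $K+1$ intervals are disjoint. Set $V=\gamma^{2i+1}\sqrt n$.

\item (Test) Simulate $\DPP(z,V)$ on the test block. The test \emph{passes} if $\max_{m\leq n}\norm{Q(m)-Q(0)}\leq\alpha^2\sqrt n$.

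\item (Act) In each of the two frames, start a new run of $\DPP(z,V)$ if the test passed, and a default run otherwise.
\end{itemize}

Decisions within a frame are ordinary drift-plus-penalty decisions. The additional cost is storage of past events and one geometric computation per epoch, for $O(\log(1/\epsilon))$ epochs. That computation is assumed exact. As in \cite{neely-simple}, convergence time counts slots rather than arithmetic operations. All slots are counted, including those used for learning.

\section{Convergence time analysis}

Until Section \ref{sec:count}, fix an epoch $n$ with $\alpha\geq2$. Given the training block, $z$ and $V$ are fixed. Let $D(m)$ be the mean displacement of $\DPP(z,V)$ on fresh events, and let $p$ be the conditional probability that the test passes. The test block is independent of the events in the frames. Also $\norm z\leq R$ and $V\geq\gamma\sqrt n$. By \eqref{errD} and \eqref{default}, the total error of the first $m\leq n$ slots of either frame, given the training block, is at most:
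\begin{equation}\label{mix}
pR\norm{D(m)}+\frac{H^2\sqrt n}{2\gamma}+3(1-p)H^2\sqrt n
\end{equation}

\subsection{A bound for every epoch}

\begin{lem}\label{lem:safe}
For every training block, the expression \eqref{mix} is at most $2H^2\alpha^3\sqrt n$.
\end{lem}

\begin{proof}
Suppose $\norm{D(m)}=(\alpha^2+x)\sqrt n$ with $x>0$. The test can pass only if the simulated $Q(m)$ is at least $x\sqrt n$ from its mean. Lemma \ref{lem:conc} then gives $p\leq\min[1,4H^2/x^2]\leq2H/x$. Therefore $p\norm{D(m)}\leq(\alpha^2+2H)\sqrt n$, and this also holds when $\norm{D(m)}\leq\alpha^2\sqrt n$. Since $R\leq\alpha$ and $\alpha\geq2$, the expression \eqref{mix} is at most $(\alpha^3+2H\alpha+4H^2)\sqrt n\leq2H^2\alpha^3\sqrt n$.
\end{proof}

\subsection{Estimating the dual function}

Define $\Xi=\sup_{u,v\in\Lambda}|(\hat d(u)-d(u))-(\hat d(v)-d(v))|$.

\begin{lem}\label{lem:est}
$\Pr[\Xi>\delta]\leq H/\gamma^2$.
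\end{lem}

\begin{proof}
This is a standard symmetrization argument (see \cite{vershynin}). Let $\psi_\tau(u)=\phi(u,\omega(\tau))-\phi(0,\omega(\tau))$ and $M(u)=\frac1n\sum_{\tau<n}(\psi_\tau(u)-\E[\psi_\tau(u)])$. Then $\Xi=\sup_\Lambda M+\sup_\Lambda(-M)$. Let $\xi_\tau$ be independent standard normal variables. Symmetrize each supremum with random signs, and replace the signs by $\xi_\tau/\E|\xi_\tau|$ using Jensen's inequality. This gives:
\[ \E[\Xi]\leq\frac{4\sqrt{\pi/2}}{n}\,\E\left[\sup_{u\in\Lambda}\sum_{\tau<n}\xi_\tau\psi_\tau(u)\right] \]
Condition on the events, and put $L^2=\sum_{\tau<n}\Gamma(\omega(\tau))^2$. The increments of this Gaussian process have variance at most $L^2\norm{u-v}^2$. That is the increment variance of $u\mapsto L\zeta\cdot u$, where $\zeta$ is standard normal in $\mathbb R^K$. The Sudakov-Fernique inequality states that, for centered Gaussian processes, smaller increment variances give a smaller expected supremum. So the conditional expected supremum is at most $LR\sqrt K$. Since $\E[L]\leq H\sqrt n$, one has $\E[\Xi]\leq6HR\sqrt{K/n}$. Markov's inequality gives $\Pr[\Xi>\delta]\leq6HR\sqrt K/\gamma^{2K+6}\leq H/\gamma^2$.
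\end{proof}

\subsection{Regular epochs}

Two facts from convex geometry are needed. Let $X$ be uniform on a convex body $\mathcal P\subseteq\mathbb R^K$, with mean $\hat z$ and covariance $A^2$. First, by \cite[Theorem 4.1]{kls}:
\begin{equation}\label{kls}
\mathcal P\subseteq\hat z+(K+1)A\mathcal B
\end{equation}
Second, for $v\neq0$ the variable $(\hat z-X)\cdot v/\norm{Av}$ has mean $0$, variance $1$, and a log-concave density. Any such variable is nonnegative with probability at least $1/e$, and its density is at most $1$ \cite[Lemmas 5.4 and 5.5]{lovasz-vempala}. Hence:
\begin{equation}\label{grunbaum}
\Pr\left[(\hat z-X)\cdot v>\norm{Av}/6\right]\geq1/e-1/6>1/5
\end{equation}

Suppose $R\geq2\sqrt W$, so that $\norm\mu\leq H\leq R/2$. For $x>0$ define:
\[ \mathcal C(x)=\{u\in\Lambda:F(u)\leq x\},\qquad\nu(x)=\vol(\mathcal C(x)+r\mathcal B) \]
The function $\nu$ depends only on the problem and on $R$. Put $\delta_0=\gamma^{-2K-1}/\sqrt n$, and note that $\delta_0\leq1/V$. Call the epoch \emph{regular} if:
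\[ \nu(3\delta)\leq\tfrac54\,\nu(\delta_0) \]
and \emph{irregular} otherwise. This is a deterministic property that the algorithm does not need to know.

\begin{lem}\label{lem:key}
Suppose $R\geq2\sqrt W$, the epoch is regular, and $\Xi\leq\delta$. Then $\norm{D(m)}\leq40W\sqrt n/\gamma$ for all $m\leq n$.
\end{lem}

\begin{proof}
Since $\mu\in\Lambda$, one has $F(u)=\max_\Lambda d-d(u)$. For $u\in\Lambda$ this is within $\Xi$ of $\max_\Lambda\hat d-\hat d(u)$. Therefore:
\begin{equation}\label{sandwich}
\mathcal C(\delta_0)\subseteq\mathcal C(\delta)\subseteq\hat{\mathcal C}\subseteq\mathcal C(3\delta)
\end{equation}
Fix $m\leq n$, write $D=D(m)$, and assume $D\neq0$. Let $w=\sqrt n/V=\gamma^{-2i-1}$. By the choice of $V$, each eigenvalue of $A$ is either at most $w/\gamma$ or at least $w\gamma$. Let $\Pi$ be the orthogonal projection onto the span of the eigenvectors of the first kind.

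\emph{Long axes.} By \eqref{sandwich} and regularity, $\mathcal C(\delta_0)+r\mathcal B$ is a subset of $\mathcal P$ with at least $4/5$ of its volume. By \eqref{grunbaum} it contains a point $u'$ with $(\hat z-u')\cdot D>\norm{AD}/6$. Take $u\in\mathcal C(\delta_0)$ within distance $r$ of $u'$. Using $\norm{z-\hat z}\leq r$, then \eqref{fejer}, and then $\delta_0\leq1/V$ gives:
\[ \frac{\norm{AD}}6-2r\norm D\leq(z-u)\cdot D\leq n\left(\frac{H^2}{2V}+\delta_0\right)\leq\frac32H^2w\sqrt n \]
Now $\norm{AD}\geq w\gamma\norm{D-\Pi D}$ and $w\gamma\geq\gamma^{-2K}=24r$. Hence:
\begin{equation}\label{long}
\norm{D-\Pi D}\leq9H^2\sqrt n/\gamma+\norm D/2
\end{equation}

\emph{Short axes.} Apply Lemma \ref{lem:confine} with $b=3\delta$, $\rho=2R$, and $\ell=n/\gamma^2$. Its hypotheses hold because $z\in\mathcal C(3\delta)$ and $\norm{z-\mu}+H\leq R+2H\leq2R$. Let $u_1$ be the projection of $\E[\lambda(m)]$ onto $\mathcal S$. Since $V/\delta\leq n\gamma^{-5}$ and $2R\leq\sqrt\gamma$:
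\begin{equation}\label{close}
\norm{D-V(u_1-z)}\leq\frac{H\sqrt n}\gamma+2RH\gamma\sqrt{\frac V{3\delta}}\leq\frac{2H\sqrt n}\gamma
\end{equation}
The point $u_1$ might lie outside $\Lambda$. However, $\mu\in\mathcal S$, so nonexpansiveness of the projection and \eqref{near} give $\norm{u_1-\mu}\leq2R$. Thus $u_2=\mu+(u_1-\mu)/4$ is in $\mathbb R_+^K$, has norm at most $R$, and has $F(u_2)\leq3\delta/4$. By \eqref{sandwich}, the points $u_2,\mu,z$ all lie in $\mathcal P$. By \eqref{kls}, any two points $v,v'\in\mathcal P$ satisfy $\norm{\Pi(v-v')}\leq2(K+1)w/\gamma$. Writing $u_1-z=4(u_2-\mu)+(\mu-z)$, and using \eqref{close} and $Vw=\sqrt n$, gives:
\begin{equation}\label{short}
\norm{\Pi D}\leq\left(10(K+1)+2H\right)\sqrt n/\gamma
\end{equation}
Adding \eqref{long} and \eqref{short} yields $\norm D\leq2(9H^2+2H+10K+10)\sqrt n/\gamma\leq40W\sqrt n/\gamma$.
\end{proof}

\begin{lem}\label{lem:regular}
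If $R\geq2\sqrt W$ and the epoch is regular, then every initial segment of either frame has total error at most $91W^2\epsilon n$.
\end{lem}

\begin{proof}
First consider a training block with $\Xi\leq\delta$. Since $40W\leq10R^2\leq\gamma$, Lemma \ref{lem:key} gives $\norm{D(m)}\leq\sqrt n\leq\alpha^2\sqrt n/2$ for all $m\leq n$. Lemma \ref{lem:conc} with $x=\alpha^2/2$ then gives $1-p\leq16H^2/\alpha^4$. Also $R/\gamma=R^{-8}\leq\alpha^{-4}$. So \eqref{mix} is at most:
\[ \left(40W+H^2/2+48H^4\right)\sqrt n/\alpha^4 \]
By Lemmas \ref{lem:safe} and \ref{lem:est}, the remaining training blocks contribute at most $2H^3\alpha^3\sqrt n/\gamma^2$. This is at most $2H^3\sqrt n/\alpha^4$, since $\alpha^7<R^{14}<\gamma^2$. Add the two bounds and use \eqref{alpha}.
\end{proof}

\subsection{Counting the irregular scales}\label{sec:count}

\begin{lem}\label{lem:count}
Fix a radius $R\geq2\sqrt W$. Consider the set of $\epsilon\in(0,1]$ for which the algorithm has an irregular epoch with radius $R$. This set is covered by at most $75K^2\log_2R$ intervals of the form $[a,aR^{206K}]$ with $a>0$.
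\end{lem}

\begin{proof}
Let $\kappa=3\delta/\delta_0=3\gamma^{4K+7}$, which does not depend on $n$ or $\epsilon$. Call $x>0$ a \emph{drop} if $\nu(\kappa x)>\frac54\nu(x)$. An epoch is irregular exactly when its $\delta_0$ is a drop.

The function $\nu$ is nondecreasing. Since $\mu\in\mathcal C(x)\subseteq R\mathcal B$, its values lie between $\vol(r\mathcal B)$ and $\vol((R+r)\mathcal B)$. So if $x_1,\ldots,x_J$ are drops with $x_{j+1}\geq\kappa x_j$, then:
\[ (5/4)^J\leq(1+R/r)^K\leq(25R^{18K+1})^K\leq R^{24K^2} \]
Thus $J\leq75K^2\log_2R$. Take such a family of largest size. Every drop then lies in one of the intervals $[x_j/\kappa,\kappa x_j]$, as otherwise it could be added to the family.

An epoch with radius $R$ has $\epsilon=\alpha^{-4}\gamma^{2K+1}\delta_0$ and $\alpha^{-4}\in[R^{-8},R^{-4}]$. If it is irregular, $\epsilon$ therefore lies in one of $J$ fixed intervals whose endpoints have ratio $\kappa^2R^4=9R^{72K+130}\leq R^{206K}$.
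\end{proof}

Summing over epochs now gives the main result.

\begin{thm}\label{thm:main}
Suppose problem \eqref{p1}-\eqref{p3} is feasible and has a Lagrange multiplier. Define $C=2^{16}(H^2+K)^8$. The algorithm of Section \ref{sec:alg} has the following properties.

a) For all $\epsilon\in(0,1]$ and all $t\geq1/\epsilon^2$, one has $e(t)\leq42H^2/\sqrt t\leq42H^2\epsilon$.

b) For each $\eta\in(0,1/2]$ there is a set $\mathcal E_\eta$, which is a union of at most $151K^2\log_2(1/\eta)$ intervals $[a,a\eta^{-206K}]$ with $a>0$, such that every $\epsilon\in(0,1]$ outside $\mathcal E_\eta$ satisfies:
\[ e(t)\leq C\epsilon\quad\forall t\geq\eta/\epsilon^2 \]

c) $T_C(\epsilon)=o(1/\epsilon^2)$ as $\epsilon\to0$, and $N_C(\eta)\leq2^{15}K^3\log_2^2(1/\eta)$ for all $\eta\in(0,1/2]$.
\end{thm}

\begin{proof}
The slots before time $t$ split into at most two initial slots and initial segments of frames. The initial slots have total error at most $2H$, because $d(0)\leq y_0^{opt}$. The value $\alpha$ decreases by the factor $2^{1/8}$ from one epoch to the next. By Lemma \ref{lem:safe} and \eqref{alpha}, for any $a\geq2$ the epochs with $\alpha\geq a$ together contribute at most:
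\begin{equation}\label{early}
\frac{4H^2}{a\epsilon}\cdot\frac1{1-2^{-1/8}}\leq\frac{49H^2}{a\epsilon}
\end{equation}

To prove (a), note that an epoch that begins before time $t$ has $n\leq t/2$. By \eqref{default}, those with $\alpha<2$ contribute at most $6H^2\sqrt{t/2}/(1-2^{-1/2})\leq15H^2\sqrt t$. Using \eqref{early} with $a=2$ gives:
\[ te(t)\leq2H+25H^2/\epsilon+15H^2\sqrt t\leq42H^2\sqrt t \]

To prove (b), take the interval $[\eta,1]$ and the intervals of Lemma \ref{lem:count} for all radii with $2\sqrt W\leq R\leq1/\eta$. Enlarge each to the stated form, and let $\mathcal E_\eta$ be their union. The numbers $\log_2R$ are distinct powers of two, so their sum is at most $2\log_2(1/\eta)$. This gives the stated number of intervals.

Fix $\epsilon\notin\mathcal E_\eta$ and $t\geq\eta/\epsilon^2$. Then $\epsilon t\geq\eta/\epsilon\geq1$. By \eqref{early}, the initial slots and the epochs with $\alpha>1/\eta$ contribute at most $51H^2\epsilon t$. In any other epoch, an initial segment of a frame falls into one of three cases:
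\begin{itemize}
\item If $\alpha<2$, then by \eqref{default} its total error is at most $3H^2\alpha^4\epsilon n\leq48H^2\epsilon n$.
\item If $\alpha\geq2$ and $R<2\sqrt W$, then $\alpha<4W$. By Lemma \ref{lem:safe} its total error is at most $2H^2\alpha^7\epsilon n\leq2^{15}W^8\epsilon n$.
\item Otherwise $2\sqrt W\leq R\leq\alpha\leq1/\eta$, so the epoch is regular. By Lemma \ref{lem:regular} its total error is at most $91W^2\epsilon n$.
\end{itemize}
A frame of length $n$ begins no earlier than slot $2n$. So the frames that begin before time $t$ have combined length at most $3t/2$. Hence:
\[ te(t)\leq51H^2\epsilon t+\tfrac32\cdot2^{15}W^8\epsilon t\leq C\epsilon t \]

To prove (c), note that $\mathcal E_\eta$ is a finite union of intervals that are bounded away from zero. So $\epsilon^2T_C(\epsilon)\leq\eta$ for all sufficiently small $\epsilon$, and $\eta$ is arbitrary. Each interval contains at most $207K\log_2(1/\eta)$ powers of two, and $151\cdot207<2^{15}$.
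\end{proof}

Part (a) recovers the guarantee of \cite[Theorem 1]{neely-simple}, and parts (b) and (c) are the improvement. The location of $\mathcal E_\eta$ depends on the problem, but the bound on its size depends only on $K$ and $\eta$. The constants have not been optimized.

\begin{cor}\label{cor:most}
Fix $\beta\in(0,1)$ and an integer $J\geq2^{15}K^3/\beta$. All but at most $\beta J$ of the accuracies $\epsilon\in\{2^{-1},\ldots,2^{-J}\}$ satisfy:
\[ T_C(\epsilon)\leq\epsilon^{-2}\,2^{-\sqrt{\beta\log_2(1/\epsilon)/(2^{15}K^3)}} \]
\end{cor}

\begin{proof}
Apply Theorem \ref{thm:main}c with $\log_2(1/\eta)=\sqrt{\beta J/(2^{15}K^3)}$, and use $J\geq\log_2(1/\epsilon)$.
\end{proof}

\section{Converse results}

This section uses the system \eqref{links}, with convex functions $f_k$ whose slopes lie in $[1,2]$. The system is bounded and satisfies a Slater condition. Algorithms may be randomized and may know the functions $f_k$, but they do not know $\theta$.

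Let $\mu_k$ be the right derivative of $f_k$ at $\theta_k$, and define:
\[ \Delta_k(x)=f_k(x)-f_k(\theta_k)-\mu_k(x-\theta_k)\geq0 \]
Every algorithm satisfies:
\[ \frac1t\sum_{\tau<t}\sum_{k=1}^K\E[\Delta_k(x_k(\tau))]=\overline y_0(t)-\sum_{k=1}^Kf_k(\theta_k)+\sum_{k=1}^K\mu_k\overline y_k(t) \]
The left side is nonnegative and the policy $x(t)=\theta$ is feasible. So $y_0^{opt}=\sum_kf_k(\theta_k)$, the vector $\mu$ is a Lagrange multiplier, and for each $k$:
\begin{equation}\label{bregman}
\frac1t\sum_{\tau<t}\E[\Delta_k(x_k(\tau))]\leq(1+2K)e(t)\leq3Ke(t)
\end{equation}

\subsection{The number of slow accuracies is optimal}

The construction repeats Le Cam's two-point argument at nested scales. Write each positive integer as $j=(i(j)-1)K+k(j)$, with $i(j)\geq1$ and $k(j)\in\{1,\ldots,K\}$.

\begin{lem}\label{lem:hard}
Let $\sigma_1,\sigma_2,\ldots$ be powers of two with $\sigma_1\leq1/8$ and $\sigma_{j+1}\leq\sigma_j/8$. Put $t_j=1/(64\sigma_j^2)$. There are functions $f_1,\ldots,f_K$ with the following property. For any finite lists of algorithms $\mathcal L_1,\mathcal L_2,\ldots$, there is one vector $\theta$ under which, for every $j$, at least half of the algorithms in $\mathcal L_j$ have:
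\[ e(t_j)\geq4^{-i(j)}\sigma_j/(72K) \]
\end{lem}

\begin{proof}
For a binary sequence $b=(b_1,b_2,\ldots)$ define $\theta_k(b)=1/4+\sum_{j:k(j)=k}b_j\sigma_j$, which lies in $[1/4,3/4]$. Let $P_j$ be the set of the $2^{i(j)-1}$ values taken by $\theta_{k(j)}(b)$ on sequences with $b_l=0$ for all $l\geq j$. Define:
\[ f_k(x)=x+\sum_{j:k(j)=k}4^{-i(j)}\sum_{q\in P_j}\left([x-q-\sigma_j/3]^++[x-q-2\sigma_j/3]^+\right) \]
The weights of the hinge terms sum to $\sum_{i\geq1}4^{-i}2^i=1$, so $f_k$ is convex with slopes in $[1,2]$. Each hinge term makes a nonnegative contribution to $\Delta_k$.

Choose the bits recursively. Given $b_1,\ldots,b_{j-1}$, let $\theta'=\theta(b_1,\ldots,b_{j-1},0,0,\ldots)$, $k=k(j)$, and $q=\theta'_k\in P_j$. For an algorithm in $\mathcal L_j$ define:
\[ \pi(\theta)=\frac1{t_j}\sum_{\tau<t_j}\Pr\nolimits_\theta[x_k(\tau)\geq q+\sigma_j/2] \]
Set $b_j=0$ if at least half of the list has $\pi(\theta')\geq1/2$, and set $b_j=1$ otherwise.

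Let $\theta$ be the vector given by the complete sequence. Then $\norm{\theta-\theta'}\leq8\sigma_j/7$. The Kullback-Leibler divergence between the arrival laws of one slot is at most $\sum_l(\theta_l-\theta_l')^2/(\theta_l'(1-\theta_l'))\leq7\sigma_j^2$. Pinsker's inequality gives:
\[ |\pi(\theta)-\pi(\theta')|\leq\sqrt{7t_j\sigma_j^2/2}<1/4 \]

If $b_j=0$, then $\theta_k\leq q+\sigma_j/7$. The hinge at $q+\sigma_j/3$ gives $\Delta_k(x)\geq4^{-i(j)}\sigma_j/6$ for all $x\geq q+\sigma_j/2$, and at least half of the list has $\pi(\theta)\geq1/4$. If $b_j=1$, then $\theta_k\geq q+\sigma_j$. The hinge at $q+2\sigma_j/3$ gives the same bound for all $x<q+\sigma_j/2$, and at least half of the list has $1-\pi(\theta)\geq1/4$. In both cases \eqref{bregman} gives $3Ke(t_j)\geq4^{-i(j)}\sigma_j/24$ for those algorithms.
\end{proof}

\begin{thm}\label{thm:converse}
Fix $K\geq1$.

a) There is a system of the form \eqref{links} such that, for every algorithm with input $\epsilon$, there is a $\theta$ under which:
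\[ \liminf_{\eta\to0}\frac{N_C(\eta)}{\log_2^2(1/\eta)}\geq\frac K{256}\quad\forall C>0 \]

b) Let $h(\epsilon)>0$ tend to zero as $\epsilon\to0$. There is a system of the form \eqref{links} such that, for every algorithm with input $\epsilon$, there is a $\theta$ with the following property: for every $C>0$, the inequality $T_C(\epsilon)\geq h(\epsilon)/\epsilon^2$ holds for arbitrarily small $\epsilon$.
\end{thm}

\begin{proof}
Write $\mathcal A_\epsilon$ for the algorithm with its input set to $\epsilon$, and put $\epsilon_j=8^{-i(j)}\sigma_j$. Suppose $2^{i(j)}>72KC$ and $\epsilon\leq\epsilon_j$. Then the error bound of Lemma \ref{lem:hard} exceeds $C\epsilon$. So if $\mathcal A_\epsilon$ satisfies that bound, then $T_C(\epsilon)\geq t_j$.

For (a), take $\sigma_1=1/8$ and $\sigma_{j+1}=16^{-i(j)}\sigma_j$. Let $\mathcal L_j$ consist of the algorithms $\mathcal A_\epsilon$ for the $i(j)$ powers of two in $(\sigma_{j+1},\epsilon_j]$. These intervals are disjoint, and each such $\epsilon$ has $\epsilon^2t_j>2^{-8i(j)-6}$. Let $I=\lfloor(\log_2(1/\eta)-6)/8\rfloor$. Each value $i$ occurs for $K$ indices $j$, and so:
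\[ N_C(\eta)\geq\frac K2\sum_{\substack{1\leq i\leq I\\2^i>72KC}}i=(1-o(1))\frac{KI^2}4 \]
This proves (a).

For (b), choose each $\sigma_j$ small enough that $h(\epsilon_j)\leq64^{-i(j)-1}$, and let $\mathcal L_j$ contain only $\mathcal A_{\epsilon_j}$. For all large $j$ one has $T_C(\epsilon_j)\geq t_j=64^{-i(j)-1}/\epsilon_j^2\geq h(\epsilon_j)/\epsilon_j^2$.
\end{proof}

The accuracies counted in part (a) all exceed $2^{-J}$, where $J=3+2KI(I+1)$. So a fraction $1/8-o(1)$ of the first $J$ accuracies have $T_C(\epsilon)\geq\epsilon^{-2}2^{-O(\sqrt{J/K})}$. Hence, for $\beta<1/8$, the square root in Corollary \ref{cor:most} cannot be improved.

\subsection{The accuracy must be an input}

\begin{thm}\label{thm:blind}
There is a system of the form \eqref{links} with $K=1$ on which no single algorithm has $e(t)=o(1/\sqrt t)$ for every $\theta$. Consequently, no algorithm that ignores $\epsilon$ has $T_C(\epsilon)=o(1/\epsilon^2)$ for every $\theta$, even if $C$ may depend on $\theta$.
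\end{thm}

\begin{proof}
List the rationals in $(0,1)$ as $q_1,q_2,\ldots$ and let $f(x)=x+\sum_j2^{-j}[x-q_j]^+$. Write $e_\theta(t)$ for the error under $\theta$. It is continuous in $\theta$, because $f$ is continuous and the expectations are polynomials in $\theta$.

Suppose $\sqrt t\,e_\theta(t)\to0$ for every $\theta$. The closed sets $\{\theta:e_\theta(t)\leq1/(2\sqrt t)\ \forall t\geq N\}$, for $N\geq1$, then cover $[1/4,3/4]$. By the Baire category theorem, one of them contains an open interval. Choose $\theta_0=q_j$ in this interval, and let $s$ be the left derivative of $f$ at $\theta_0$. Then:
\[ 2^{-j}[x-\theta_0]^+\leq f(x)-f(\theta_0)-s(x-\theta_0)\quad\forall x\in[0,1] \]
Define $U=\frac1t\sum_{\tau<t}[x(\tau)-\theta_0]^+$. Under $\theta$, the expected average of $f(x(\tau))$ is at most $f(\theta)+e_\theta(t)$, and that of $x(\tau)$ is at least $\theta-e_\theta(t)$. Since the slopes lie in $[1,2]$, every $\theta\geq\theta_0$ satisfies:
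\begin{equation}\label{Ubounds}
\theta-\theta_0-e_\theta(t)\leq\E_\theta[U]\leq2^j\left(\theta-\theta_0+3e_\theta(t)\right)
\end{equation}

Let $\theta_1=\theta_0+1/\sqrt t$. Choose $\theta_2=\theta_0+O(1/\sqrt t)$ so that the log-odds of $\theta_1$ is the average of the log-odds of $\theta_0$ and $\theta_2$. For large $t$ all three points lie in the interval, and \eqref{Ubounds} gives:
\[ \E_{\theta_0}[U]=o(1/\sqrt t),\qquad\E_{\theta_1}[U]\geq1/(2\sqrt t),\qquad\E_{\theta_2}[U]=O(1/\sqrt t) \]
Let $p_0,p_1,p_2$ be the mass functions of the first $t$ arrivals under these three parameters. Then $p_1=Z^{-t}\sqrt{p_0p_2}$, where:
\[ Z=\sqrt{\theta_0\theta_2}+\sqrt{(1-\theta_0)(1-\theta_2)}=1-O(1/t) \]
The conditional mean of $U$ given the arrivals is nonnegative and does not depend on $\theta$. So the Cauchy-Schwarz inequality gives:
\[ \frac1{4t}\leq\E_{\theta_1}[U]^2\leq Z^{-2t}\,\E_{\theta_0}[U]\,\E_{\theta_2}[U]=o(1/t) \]
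which is a contradiction.

For the last claim, suppose an algorithm ignores $\epsilon$ and has $T_C(\epsilon)=o(1/\epsilon^2)$. For any $\eta>0$, taking $\epsilon=\sqrt{\eta/t}$ shows that $e(t)\leq C\sqrt{\eta/t}$ for all large $t$. Hence $e(t)=o(1/\sqrt t)$, which cannot hold for every $\theta$.
\end{proof}

\section{Conclusions}

A Lagrange multiplier alone is enough for convergence time $o(1/\epsilon^2)$. With suitable restarts, drift-plus-penalty is faster than $1/\epsilon^2$ by any factor $\eta$ at all but $O(K^3\log^2(1/\eta))$ dyadic accuracies, and no algorithm can guarantee fewer than $\Omega(K\log^2(1/\eta))$ exceptions. The dependence on $\eta$ is therefore settled. The correct power of $K$ remains open, as does the design of a restart rule with small constants and low computational cost.

\end{document}
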